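# Low F-Discrepancy Rules Out Fast Convergence of Greedy Regression Trees

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The regression tree that minimizes the empirical error has an excess risk bounded by the F-discrepancy of its training inputs, which suggests training trees on low-discrepancy samples. In practice, however, trees are built greedily. We prove that for the greedy algorithm the role of the discrepancy is reversed in every dimension $n\ge 3$. For every sample of $N$ points with F-discrepancy $\Delta/N$ there is a smooth target on which the error is at least an inverse power of $\Delta\log N$, whatever the minimum leaf size, the stopping rule and the pruning. For uniform inputs a converse holds, so a polynomial worst-case rate is attainable exactly when the discrepancy is allowed to be polynomially larger than $1/N$. On the Halton, Sobol' and Faure sequences, greedy trees with a fixed minimum leaf size do not converge at all for the noise-free target $\sin(2\pi x_{n-1})\sin(2\pi x_n)$. The same is true of forests without resampling that examine at least three coordinates per node. Finally, vanishing discrepancy guarantees convergence for all targets of bounded variation only in dimension one.**

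## I. Introduction

A regression tree approximates a function by a constant on each box of a recursive partition. The standard way to build the partition is the greedy recursion of CART [2], which divides each node by the cut that most reduces the squared error on the training data.

When the training inputs can be chosen, it is natural to spread them as evenly as possible. Discrepancy measures this property [3], and low-discrepancy samples have been advocated for several learning models [4], [5]. For trees, the case was made by Cervellera, Gaggero and Macciò [1]. They bound the excess risk of the empirical minimizer, among trees with $K$ leaves, by a multiple of the F-discrepancy $D_F$ of the sample. They propose to compute the tree greedily, recommend Sobol', Halton and similar sequences, and leave the pruned CART algorithm for later study.

Their bound concerns the exact minimizer, which the greedy recursion need not find. The question that matters in practice is therefore whether a small F-discrepancy makes the *greedy* tree accurate. We show that for $n\ge3$ it has the opposite effect in the worst case. Write $\Delta=ND_F$, which is polylogarithmic in $N$ for the best samples.

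- There is one smooth target on which every sample with distinct first coordinates gives a greedy error of at least $c\Delta^{-6/(n-1)}$ (Theorem 1).
- For arbitrary samples, a smooth target depending on the sample gives a lower bound of the same kind (Theorem 2). For uniform inputs, the best worst-case error attainable with discrepancy $\Delta/N$ lies between two negative powers of $\Delta$ (Corollary 1).
- On the classical low-discrepancy sequences the error stays bounded away from zero (Theorem 4).

The mechanism is simple. Suppose the target is an interaction of some variables with no main effects. A cut along one of these variables is then attractive only through sampling fluctuations, and low discrepancy suppresses exactly those. Removing a few points from the end of another coordinate remains attractive on any sample. The algorithm therefore slices the domain into thin slabs before it examines the interaction, and by then too few points are left in each slab.

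Two ingredients of this picture are well known: the preference of CART for end cuts [2], [6] and its difficulty with pure interactions [7]. Consistency has been proved for independent samples under conditions on the partition [8], for additive targets [9], [10], and under an impurity decrease condition [11]. The closest negative results also concern independent samples. They use a specially built distribution [12], a growing dimension [13], or the pointwise error [14]. Here the dimension may be three, the target is smooth, there is no noise, and the error is integrated. To our knowledge, no earlier result shows that evenness of the sample forces such a failure.

Section II fixes the definitions and Section III proves the trade-off between discrepancy and accuracy. Section IV treats the sequences used in practice, and Section V treats dimensions one and two.

## II. Greedy Trees and Discrepancy

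Let $X=[0,1]^n$, and let $F$ be a probability measure on $X$ with a positive density $\rho\in C^n(X)$. Put $\theta=\min\rho/\max\rho$. A target $g$ is observed on a sample $\Sigma_N=\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$, giving labels $y_j=g(\boldsymbol x_j)$. The error of an estimator $f$ is

$$R(f)=\int_X (g-f)^2\,dF .$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and $F$ and may change from line to line.

A *box* is a product of intervals of any type, possibly degenerate. We write $A(B)$ for the number of sample points in a box $B$ and $S(B)$ for the sum of their labels. A *cut* along $x_i$ divides $B$ into $B'=B\cap\{x_i\le t\}$ and $B''=B\setminus B'$. Its *gain* is the decrease in the residual sum of squares,

$$G=\frac{S(B')^2}{A(B')}+\frac{S(B'')^2}{A(B'')}-\frac{S(B)^2}{A(B)}=\frac{A(B)}{A(B')A(B'')}\Big(S(B')-\frac{A(B')}{A(B)}S(B)\Big)^2. \tag{1}$$

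*Definition 1:* Fix a minimum leaf size $1\le\kappa\le N$. A cut is *admissible* if each side contains at least $\kappa$ sample points. A *greedy tree* $T$ is a recursive partition of $X$ in which every internal node is divided by an admissible cut of maximal gain. The estimator $f_T$ equals the average label on each leaf. A tree is *fully grown* if the labels within each leaf are all equal.

The definition leaves open the tie-breaking rule, the position of a threshold between two data points, and the stopping rule. In particular, any pruning of a greedy tree is again a greedy tree.

*Definition 2:* The F-discrepancy of the sample is

$$D_F(\Sigma_N)=\sup_B|A(B)/N-F(B)|,$$

where $B$ ranges over all boxes. A *discrepancy profile* is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ such that

$$|A(B)-NF(B)|\le\psi(NF(B))\quad\text{for every box }B .$$

Any constant $\Delta\ge ND_F(\Sigma_N)$ is a profile. Indeed $ND_F\ge1$, as a box reduced to one sample point shows. Notice also that at most $\psi(0)$ points can share a value of a coordinate. For every $F$ there are samples with $ND_F$ polylogarithmic in $N$ [15].

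## III. Analysis of the Greedy Estimator

For $v\subseteq\{1,\dots,n\}$, let $\partial_v$ denote the mixed derivative taken once in each variable of $v$, with $\partial_\emptyset g=g$. We need the following local form of the Koksma–Hlawka inequality.

*Lemma 1:* Let $B=\prod_i I_i$ be a box, $\boldsymbol e$ a vertex of its closure, and $\varphi\in C^n(X)$. Then

$$\Big|\sum_{\boldsymbol x_j\in B}\varphi(\boldsymbol x_j)-N\int_B\varphi\,dF\Big|\le\psi(NF(B))\sum_v\int_{\prod_{i\in v}I_i}|\partial_v\varphi(\boldsymbol t_v,\boldsymbol e_{-v})|\,d\boldsymbol t_v ,$$

where the term with $v=\emptyset$ is $|\varphi(\boldsymbol e)|$.

*Proof:* By reflection we may take $\boldsymbol e$ to be the lower vertex. For $\boldsymbol x\in B$, the fundamental theorem of calculus gives

$$\varphi(\boldsymbol x)=\sum_v\int_{\prod_{i\in v}I_i}\partial_v\varphi(\boldsymbol t_v,\boldsymbol e_{-v})\,\mathbf 1\{\boldsymbol t_v\le\boldsymbol x_v\}\,d\boldsymbol t_v .$$

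Each set $\{\boldsymbol x\in B:\boldsymbol x_v\ge\boldsymbol t_v\}$ is a box contained in $B$, so its counting error is at most $\psi(NF(B))$. ■

For the rest of this section let $n\ge3$ and $2\le s\le n-1$. Write $\boldsymbol x=(\boldsymbol u,\boldsymbol z)$, where $\boldsymbol z$ consists of the last $s$ coordinates. A *cylinder* is a box of the form $U\times[0,1]^s$, and a *fibre* is a set $\{\boldsymbol u\}\times[0,1]^s$.

*Definition 3:* A function $g\in C^n(X)$ is a *pure interaction with bound* $\Lambda$ if

1. $|\partial_vg|\le\Lambda$ for every $v$;
2. $g=0$ wherever some $z_j$ equals $0$ or $1$;
3. $\int_0^1g\rho\,dz_j=0$ for every $j$ and all values of the other variables.

If at least one $\boldsymbol z$-side of a box $B$ is the whole of $[0,1]$, then $\int_Bg\,dF=0$. Lemma 1 then gives

$$|S(B)|\le2^n\Lambda\,\psi(NF(B)). \tag{2}$$

The first step is to show that all cuts along $\boldsymbol z$ are weak, including those close to the boundary.

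*Lemma 2:* Let $g$ be a pure interaction with bound $\Lambda$. Let $B$ be a cylinder with $\mu=NF(B)\ge4\psi(\mu)/\theta$. Then every admissible cut of $B$ along a coordinate $z_j$ has gain at most $C\Lambda^2\psi(\mu)^2/\mu$.

*Proof:* Write $\psi=\psi(\mu)$. Let $t\le1/2$ be the distance from the threshold to the nearer of the faces $z_j=0$ and $z_j=1$. Let $L$ be the side of the cut adjacent to that face, and $L'$ the other side. Since $s\ge2$, both have a full $\boldsymbol z$-side. By (1),

$$G\le S(L)^2/A(L)+S(L')^2/A(L').$$

We have $A(L')\ge\theta\mu/2-\psi\ge\theta\mu/4$. By (2), the second term is at most $C\Lambda^2\psi^2/\mu$.

For the first term, apply Lemma 1 to $L$ with a vertex on the adjacent face. Since $g$ vanishes on that face, only the sets $v$ containing the coordinate $z_j$ contribute, and each contributes at most $\Lambda t$. Also $|g|\le\Lambda t$ on $L$. Hence

$$|S(L)|\le2^n\Lambda t\psi\qquad\text{and}\qquad|S(L)|\le\Lambda tA(L).$$

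If $\theta t\mu\ge2\psi$, then $A(L)\ge\theta t\mu/2$, and the first inequality gives $S(L)^2/A(L)\le C\Lambda^2\psi^2/\mu$. Otherwise $t<2\psi/(\theta\mu)$, and multiplying the two inequalities gives

$$S(L)^2/A(L)\le2^n\Lambda^2t^2\psi\le C\Lambda^2\psi^3/\mu^2\le C\Lambda^2\psi^2/\mu. \qquad ■$$

The second step is to find a cut along $\boldsymbol u$ whose gain does not decrease with the size of the node. A *tie class* of a cylinder along $u_i$ is the set of all its sample points with one given value of $u_i$.

*Definition 4:* Let $a>0$ and $W\ge\psi(0)$. The labels are $(a,W)$-*visible* along $u_i$ if every cylinder with at least $W$ sample points has a tie class along $u_i$ whose labels sum to at least $a$ in absolute value.

*Lemma 3:* There is a constant $C_1\ge1$, depending only on $n$ and $F$, with the following property. Let $g$ be a pure interaction with bound $\Lambda$ whose labels are $(a,W)$-visible along $u_i$, and put $\ell=\kappa+3W$. Let $B$ be a cylinder for which $\mu=NF(B)$ satisfies

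$$\mu>C_1(1+\Lambda/a)^2\,\ell\,\psi(\mu)^2. \tag{3}$$

Then:

1. $|S(B)|/A(B)\le a/(4\ell)$;
2. every admissible cut along $\boldsymbol z$ has gain at most $a^2/(64\ell)$;
3. some admissible cut along $u_i$ has gain at least $a^2/(16\ell)$.

*Proof:* For $C_1$ large, (3) implies $\mu\ge4\psi(\mu)/\theta$ and $A(B)\ge\mu/2\ge2\ell$. The first claim then follows from (2), and the second from Lemma 2.

For the third, let $k(\tau)$ and $\sigma(\tau)$ be the number and the label sum of the points of $B$ with $u_i\le\tau$. Let $\tau_0$ be the least value with $k(\tau_0)\ge\kappa$, and $\tau_1$ the least value with $k(\tau_1)\ge k(\tau_0)+W$. A tie class has at most $\psi(0)\le W$ points, so $k(\tau_1)\le\ell$.

The cylinder $B\cap\{\tau_0<u_i\le\tau_1\}$ contains at least $W$ points. By visibility, $\sigma$ has a jump of size at least $a$ in $(\tau_0,\tau_1]$. On one side of this jump there is a threshold $\tau$ with

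$$|\sigma(\tau)|\ge a/2,\qquad\kappa\le k(\tau)\le\ell .$$

The cut at $\tau$ is admissible because $A(B)\ge2\ell$. By the first claim and (1), its gain is at least $(a/2-a/4)^2/\ell$. ■

Thus a greedy tree never cuts a large cylinder along $\boldsymbol z$. The next lemma turns this into a lower bound on the error.

*Lemma 4:* Under the assumptions of Lemma 3 on $g$, let $\mu_*\ge\max\{\kappa,\psi(\mu_*)\}$ be such that (3) holds for all $\mu>\mu_*$. Suppose that $|\partial g/\partial z_j|\ge\gamma$ for all $j$ on $[0,1]^{n-s}\times Q$, where $Q$ is a cube of side $\lambda$. Then every greedy tree satisfies

$$R(f_T)\ge c\,\gamma^2\lambda^{s+2}(\kappa/\mu_*)^{2/s},$$

whatever constants are assigned to its leaves.

*Proof:* Call a node *terminal* if it is reached from the root by cuts along $\boldsymbol u$ only, and it is either a leaf or is cut along $\boldsymbol z$. The terminal nodes are cylinders that partition $X$.

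By Lemma 3, a terminal node cut along $\boldsymbol z$ has $\mu\le\mu_*$. It therefore contains at most $2\mu_*$ sample points, and at most $M=2\mu_*/\kappa$ leaves. Hence every fibre meets at most $M$ leaves.

Fix $\boldsymbol u$. The leaves divide $Q$ into at most $M$ boxes, of volumes $V_1,V_2,\dots$. A box of volume $V_k$ has a side of length $w\ge V_k^{1/s}$. On each segment parallel to that side, $g$ has variance at least $\gamma^2w^2/12$. By convexity,

$$\int_Q(g-f_T)^2\,d\boldsymbol z\ge\frac{\gamma^2}{12}\sum_kV_k^{1+2/s}\ge\frac{\gamma^2}{12}\,\lambda^{s+2}M^{-2/s}.$$

Integrate over $\boldsymbol u$ and use the lower bound on $\rho$. ■

We can now prove the first main result. Its target does not depend on the sample or on $N$.

*Theorem 1:* Let $n\ge3$, $2\le s\le n-1$, and

$$g(\boldsymbol x)=\frac1{\rho(\boldsymbol x)}\prod_{j=1}^s\sin(2\pi z_j). \tag{4}$$

Let $\Sigma_N$ be any sample with distinct first coordinates, and put $\Delta=ND_F(\Sigma_N)$. Then every greedy tree with minimum leaf size $\kappa$ satisfies

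$$R(f_T)\ge c\,\big[\Delta^2(1+\Delta/\kappa)\big]^{-2/s}.$$

In particular, for $s=n-1$ we have $R(f_T)\ge c\,\Delta^{-6/(n-1)}$ for all $\kappa$.

*Proof:* The function (4) is a pure interaction with a bound $\Lambda\le C$. Where all the sines are positive,

$$\frac{\partial\log g}{\partial z_j}=2\pi\cot(2\pi z_j)-\frac{\partial\log\rho}{\partial z_j}.$$

So there are constants $\lambda,a>0$ such that, with $Q=[\lambda,2\lambda]^s$, we have $g\ge a$ and $\partial g/\partial z_j\ge a$ on $[0,1]^{n-s}\times Q$ for all $j$.

Consider a cylinder $B=U\times[0,1]^s$ and put $\mu=NF(B)$. Then

$$A(B)\le\mu+\psi(\mu),\qquad A(U\times Q)\ge\theta\lambda^s\mu-\psi(\mu).$$

Tie classes along $u_1$ are single points. The labels are therefore $(a,W)$-visible along $u_1$ for any $W\ge\psi(0)$ such that

$$\mu+\psi(\mu)\ge W\quad\Longrightarrow\quad\theta\lambda^s\mu>\psi(\mu). \tag{5}$$

For the profile $\psi\equiv\Delta$ we may take $W=C\Delta$. Lemma 4 then applies with $\mu_*=C(\kappa+\Delta)\Delta^2$. ■

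Notice how differently the exact minimizer behaves. Applying Lemma 1 on each leaf shows that the empirical and true errors of a $K$-leaf tree with bounded values differ by at most $CKD_F$. A regular partition has error at most $CK^{-2/n}$. Choosing $K$ suitably, the argument of [1] gives error $O(D_F^{2/(n+2)})$ for the empirical minimizer. When $\Delta$ is polylogarithmic, this decays as a power of $N$. On the same data, the greedy error is at least an inverse power of $\log N$.

### A. Extension to arbitrary samples

Labels that share a value of $x_1$ can cancel, so a sample with repeated coordinates can evade the particular target (4). No sample can evade all smooth targets. Define

$$\mathcal G=\{g\in C^n(X):|\partial_vg|\le1\text{ for all }v\}.$$

These functions are Lipschitz and have Hardy–Krause variation at most $2^n$.

*Theorem 2:* Let $n\ge3$, and let $\Sigma_N$ be any sample with $ND_F(\Sigma_N)\le\Delta$. There is $g\in\mathcal G$ such that every greedy tree, with any minimum leaf size, satisfies

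$$R(f_T)\ge c\,\Delta^{-23}(\log eN)^{-20}.$$

*Proof:* Take $s=2$ and $\psi\equiv\Delta$. Set

$$J=\lceil2n\log_2(N+1)\rceil+1,\qquad q=\lceil J\Delta\rceil+q_0,$$

where $q_0\ge2$ is a large integer constant.

Fix a $C^\infty$ function $b\ge0$ supported in $[0,1]$, with $b\ge1$ on $[1/4,3/4]$ and $b,b'>0$ on $(0,1/2)$. For $1\le k\le q$ put $b_k(t)=b(qt-k+1)$, which vanishes outside $I_k=((k-1)/q,k/q)$. For $k\ne k'$ and $l\ne l'$ define

$$\varphi_{kk'll'}(\boldsymbol z)=\big(b_k(z_1)-b_{k'}(z_1)\big)\big(b_l(z_2)-b_{l'}(z_2)\big).$$

Let $h=\sum\varepsilon_{kk'll'}\varphi_{kk'll'}$ with independent uniform random signs, and let $g_0=h/\rho$. We can write

$$h=\sum_{k,l}H_{kl}\,b_k(z_1)b_l(z_2)$$

with integers $|H_{kl}|\le4q^2$. Hence $g_0$ is a pure interaction with bound $\Lambda=Cq^4$.

We claim that, for some choice of signs, the labels of $g_0$ are $(a,W)$-visible along $u_1$, with $a=1/\max\rho$ and $W=C\Delta q^2$.

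Consider a cylinder $U\times[0,1]^2$ with at least $W$ points. Call the product of the middle halves of $I_k$ and $I_l$ the *core* of $I_k\times I_l$; it has area $1/(4q^2)$. If the constant in $W$ is large, the discrepancy bound shows that the product of $U$ with any core contains a sample point.

Select tie classes $G_1,\dots,G_J$ of the cylinder as follows. At step $r$, choose $k_r$ such that no point of $G_1,\dots,G_{r-1}$ has $z_1\in I_{k_r}$. This is possible because each class has at most $\Delta$ points and $q>J\Delta$. Let $G_r$ be the class of a point lying over the core of $I_{k_r}\times I_1$. At the end, choose $k'$ and $l'$ such that no point of any selected class has $z_1\in I_{k'}$ or $z_2\in I_{l'}$.

The indices $k_1,\dots,k_J,k'$ are distinct, and $l'\ne1$. Put $\varphi_r=\varphi_{k_rk'1l'}$, and let $\varepsilon_r$ be its sign. On the selected classes $\varphi_r=b_{k_r}(z_1)b_1(z_2)\ge0$. Thus $\varphi_r$ vanishes on $G_1,\dots,G_{r-1}$, and the sum of $\varphi_r/\rho$ over $G_r$ is at least $a$.

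Condition on all signs other than $\varepsilon_1,\dots,\varepsilon_J$. The label sum of $G_r$ is then a function of $\varepsilon_1,\dots,\varepsilon_{r-1}$, plus $\varepsilon_r$ times a number that is at least $a$. For at least one value of $\varepsilon_r$, its absolute value is at least $a$. So all $J$ sums are smaller than $a$ in absolute value with probability at most $2^{-J}$.

Cylinders determine at most $(N+1)^{2n}<2^J$ subsets of the sample, and the claim follows by a union bound. If $N\ge W$, visibility forces $h\ne0$. If $N<W$, visibility is vacuous, and we choose any signs with $h\ne0$.

Take a pair $(k,l)$ with $|H_{kl}|\ge1$. Let $Q$ be the square of side $1/(8q)$ on which $qz_1-k+1$ and $qz_2-l+1$ both lie in $[1/8,1/4]$. If $q_0$ is large, then $|\partial g_0/\partial z_j|\ge cq$ on $[0,1]^{n-2}\times Q$ for $j=1,2$. Lemma 4 applies with

$$\mu_*/\kappa\le Cq^8\Delta^2(1+W/\kappa)\le Cq^{10}\Delta^3 .$$

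It gives error at least $cq^{-12}\Delta^{-3}$ for the target $g_0$.

The function $g=g_0/\Lambda$ belongs to $\mathcal G$ and has the same greedy trees. Its error is at least $cq^{-20}\Delta^{-3}$, and $q\le C\Delta\log eN$. ■

In the other direction, accepting a larger discrepancy does improve the greedy tree.

*Theorem 3:* Let $F$ be uniform, and let $q\ge1$ be an integer with $q^n\le N$. There is a sample with $ND_F\le Cq^n(\log eN)^n$ on which every fully grown tree satisfies $R(f_T)\le n^2/q^2$ for all $g\in\mathcal G$.

*Proof:* Let $L=\lfloor N/q^n\rfloor$, and let $\boldsymbol w_1,\dots,\boldsymbol w_L$ be the first Halton points. Their counting error on boxes is at most $C(\log eL)^n$ [3, Ch. 3]. Take the points

$$(\boldsymbol k+\boldsymbol w_j)/q,\qquad\boldsymbol k\in\{0,\dots,q-1\}^n,\quad j\le L,$$

and repeat some of them to reach size $N$. Summing the counting errors over the $q^n$ cells, and adding $q^n$ for the repetitions, gives the discrepancy bound.

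Let $\boldsymbol x\in[0,1)^n$ lie in a leaf, and let $\boldsymbol p$ be a sample point of that leaf. Move from $\boldsymbol p$ towards $\boldsymbol x$ in each coordinate by steps of length $1/q$, without passing $\boldsymbol x$. We remain in the leaf and in the sample, and reach a point within $1/q$ of $\boldsymbol x$ in every coordinate. Its label is $f_T(\boldsymbol x)$, so $|g(\boldsymbol x)-f_T(\boldsymbol x)|\le n/q$. ■

For uniform $F$ and $\kappa=1$, define

$$\mathcal E(N,\Delta)=\inf_{\Sigma_N:\,ND_F\le\Delta}\ \sup_{g\in\mathcal G}\ \sup_T\ R(f_T),$$

where $T$ ranges over the fully grown greedy trees.

*Corollary 1:* Let $n\ge3$ and $C(\log eN)^{2n}\le\Delta\le N$. Then

$$c\,\Delta^{-27}\le\mathcal E(N,\Delta)\le C\,\Delta^{-1/n}.$$

*Proof:* In this range $\log eN\le\Delta^{1/6}$, so Theorem 2 gives the lower bound. For the upper bound, apply Theorem 3 with $q=\lfloor\Delta^{1/(2n)}\rfloor$. ■

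The exponents are not optimized. The conclusion is that the best attainable worst-case error is governed by $\Delta$, not by $N$, and that it *decreases* when $\Delta$ is allowed to grow. It is polynomially small in $N$ exactly when $\Delta$ is polynomially large.

### B. Extension to small noise

Suppose that $y_j=g(\boldsymbol x_j)+\eta_j$, where

$$\Big|\sum_{\boldsymbol x_j\in B}\eta_j\Big|\le\nu\sqrt{A(B)}\quad\text{for every box }B .$$

By (1), the square root of a gain is the absolute value of a linear form in the labels, and the noise changes it by at most $\sqrt2\,\nu$. In Lemma 3 the square roots of the two competing gains differ by at least $a/(8\sqrt\ell)$. Since Lemma 4 allows arbitrary leaf values, Theorem 1 remains valid whenever $\nu\le c(\kappa+\Delta)^{-1/2}$.

For independent centered noise bounded by $\eta^{\max}$, Hoeffding's inequality and a union bound give $\nu=C\eta^{\max}\sqrt{\log eN}$ with probability at least $1-1/N$. So when $\kappa$ and $\Delta$ are polylogarithmic, the result tolerates noise of inverse polylogarithmic size.

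## IV. On the Use of Low-Discrepancy Sequences in Practice

For the standard constructions the conclusion is stronger, because every small box is itself evenly sampled. In this section $F$ is uniform until the final remark, and constants may also depend on the sequence.

Given integer bases $b_1,\dots,b_n\ge2$, an *elementary box* is a product of intervals of the form $[kb_i^{-j},(k+1)b_i^{-j})$. Call a sequence in $[0,1)^n$ *regular* if it has two properties:

1. in each coordinate its terms are distinct;
2. for some bases and some $\beta$, its first $N$ terms satisfy $|A(E)-NF(E)|\le\beta$ for all $N$ and all elementary boxes $E$.

The Halton sequence is regular with $\beta=1$, since membership in $E$ is a single congruence condition on the index modulo $1/F(E)$. A $(t,n)$-sequence in base $b$ has the second property with $\beta=b^t$. Indeed, each aligned block of $b^t/F(E)$ terms places exactly $b^t$ points in $E$ [3, Ch. 4]. Each coordinate of a Sobol' or Faure sequence is a $(0,1)$-sequence, so these sequences are regular too. Their Owen scramblings are regular almost surely, with the same $\beta$ [16].

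*Lemma 5:* The first $N$ terms of a regular sequence have the profile $\psi(\mu)=C\log^n(e+\mu)$, with $C$ independent of $N$.

*Proof:* It suffices to consider boxes $B\subseteq[0,1)^n$. A degenerate box lies in arbitrarily small elementary boxes, so it contains at most $\beta$ points.

Otherwise let $B$ have sides $w_i>0$, and put $\mu=NF(B)$. Let $\delta_i$ be the largest power of $1/b_i$ not exceeding $w_i/(2+\mu)$. Approximate the $i$-th side from inside and outside by unions of elementary intervals of length $\delta_i$. This gives boxes $B^-\subseteq B\subseteq B^+$ with

$$N\big(F(B^+)-F(B^-)\big)\le\mu\Big[\Big(1+\frac2{2+\mu}\Big)^n-\Big(1-\frac2{2+\mu}\Big)^n\Big]\le C .$$

Each side of $B^\pm$ consists of at most $C(2+\mu)$ consecutive intervals. These merge into at most $C\log(e+\mu)$ elementary intervals. Hence each of $B^\pm$ is a disjoint union of at most $C\log^n(e+\mu)$ elementary boxes, each with counting error at most $\beta$. ■

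By a *forest without resampling* we mean any average of trees built on the whole sample. At each node of each tree, the gain is maximized over the admissible cuts along a set of candidate coordinates, which may be chosen in any way.

*Theorem 4:* Let $n\ge3$, let $\Sigma_N$ consist of the first $N$ terms of a regular sequence, and let

$$g(\boldsymbol x)=\sin(2\pi x_{n-1})\sin(2\pi x_n).$$

1. Every greedy tree with minimum leaf size $\kappa$ satisfies $R(f_T)\ge c\,\log^{-2n}(e+\kappa)$, for every $N$.
2. For each fixed $\kappa$ there is $c_\kappa>0$ such that, for all large $N$, every forest without resampling that uses at least three candidate coordinates per node has error at least $c_\kappa$.

*Proof:* Take $s=2$ and the profile of Lemma 5. Condition (5) now holds with a constant $W$. As in Theorem 1, the labels are $(a,W)$-visible, here along every $u_i$, with a constant $a\le1$. Condition (3) holds for all

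$$\mu>\mu_*=C\kappa\log^{2n}(e+\kappa).$$

Lemma 4 gives the first statement.

For the second, consider one tree of the forest and its terminal cylinders. Every candidate set contains some $u_i$. By Lemma 3, a terminal cylinder with $\mu>\mu_*$ is therefore a leaf, and its value is at most $1/4$. On any other terminal cylinder, $f_T$ is at most the largest label in that cylinder.

For $0<\epsilon\le1/2$, the set $\{g>1-\epsilon\}$ is covered by two boxes of volume at most $C\epsilon$. It thus contains at most $C\epsilon N+2\psi(N)$ sample points. The terminal cylinders with $\mu\le\mu_*$ that contain such a point have total volume at most

$$\big(C\epsilon+2\psi(N)/N\big)\mu_* .$$

This is at most $1/2$ if $\epsilon=c/\mu_*$ and $N$ is large. Outside these cylinders $f_T\le1-\epsilon$, and $f_T\le1$ everywhere. Hence

$$\int f_T(\boldsymbol u,\boldsymbol z)\,d\boldsymbol u\le1-\epsilon/2\quad\text{for every }\boldsymbol z .$$

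This inequality passes to any average of trees. On the other hand, $g\ge1-\epsilon/4$ on a set of $\boldsymbol z$ of area at least $c\epsilon$. By Jensen's inequality the error of the forest is at least $c\epsilon^3$. ■

**Remark.** The obstruction comes from allowing a threshold between any two data points. Let $F$ be general and $D_F$ small. Restrict the thresholds to multiples of $1/q$, where

$$q=\big\lfloor(\min\rho/(2D_F))^{1/n}\big\rfloor .$$

Every grid cell then contains a sample point. Grow the tree until each leaf is a single cell or has constant labels. For $g\in\mathcal G$, the pointwise error is at most $n/q$, and so $R(f_T)\le CD_F^{2/n}$. Thus binning the inputs restores a guarantee of the kind sought in [1].

## V. Dimensions One and Two

It remains to decide whether $D_F\to0$ at least guarantees convergence when $n\le2$. In this section $\kappa=1$.

*Theorem 5:*

1. If $n=1$ and $g$ has total variation $V$, every fully grown tree satisfies $R(f_T)\le V^2D_F(\Sigma_N)$.
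2. If $n=2$ and $F$ is uniform, there are a function $g$ of bounded Hardy–Krause variation and, for all large powers of two $N$, samples with $D_F\le C(\log N)/N$ on which every greedy tree satisfies $R(f_T)\ge1/500$.

*Proof:* For the first statement, the sample divides $[0,1]$ into gaps, each of measure at most $D_F$. The leaf containing a point of a gap also contains a sample point at an end of that gap. The error there is at most the variation $V_k$ of $g$ on the closed gap. Thus $R(f_T)\le D_F\sum_kV_k^2\le D_FV^2$.

For the second, let $N=2M$, and let $\phi$ be the van der Corput sequence in base two. For $0\le j<M$, *column* $j$ consists of the two points with

$$x_1=\frac{j+1/2}{M},\qquad x_2\in\Big\{\frac{\phi(j)}2,\ \frac{\phi(j)+1}2\Big\}.$$

The sample is a union of two scaled and slightly shifted Hammersley sets, so $ND_F\le C\log N$ [3, Ch. 3]. Let

$$g=(1-2x_1)\big(\mathbf 1_{[1/4,1/2)}(x_2)-\mathbf 1_{[1/2,3/4)}(x_2)\big).$$

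The labels of column $j$ sum to $(-1)^{j+1}\big(1-(2j+1)/M\big)$. Every sum over consecutive columns therefore has absolute value at most $1$.

Consider a node obtained by removing $l$ columns on the left and $r$ on the right, where $l,r\le M/20$ and $|l-r|\le2$. It has $p\ge0.9M$ columns. We show that the greedy cut removes one end column and preserves $|l-r|\le2$.

By (1), removing one end column has gain at least $0.9^2/2-o(1)>0.4$. Removing $k$ columns from either end, with $2\le k\le p/2$, has gain at most

$$\frac{(1+k/p)^2}{2k(1-k/p)}\le\frac14+o(1),$$

uniformly in $k$.

Next consider a cut along $x_2$. The $x_1$-side of the node is symmetric about $1/2$ up to $O(1/M)$, so the integral of $g$ over either side of the cut is $O(1/M)$. Lemma 1, applied to $1-2x_1$ on at most two boxes, shows that both label sums are $O(\log N)$. Each side either has only zero labels or contains at least $cN$ points. The gain is thus $O((\log N)^2/N)$.

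So an end column is removed. The label sum of the node is at most $1$ in absolute value. By (1), the left column can be chosen only if

$$1-\frac{2l+1}M+\frac1p\ \ge\ 1-\frac{2r+1}M-\frac1p .$$

This forces $l-r\le M/p<2$, that is, $l-r\le1$. The same holds with the two ends exchanged, so $|l-r|\le2$ is preserved.

Consequently, unless the tree stops earlier, at least $M/20-2$ columns are removed from the left, one at a time. Each removed node has two points and hence at most two leaves. In either case, for $x_1\le1/25$ the line $\{x_1\}\times[0,1]$ meets at most two leaves.

On such a line $g$ takes the three values $0,\pm\alpha$, with $\alpha\ge0.9$, each on a set of length at least $1/4$. One of these values is at distance at least $\alpha/2$ from both leaf values. Hence

$$R(f_T)\ge\frac1{25}\cdot\frac14\cdot(0.45)^2>\frac1{500}. \qquad ■$$

## VI. Conclusions

The guarantee that F-discrepancy provides for the optimal regression tree does not pass to the greedy tree, except in dimension one. In dimension two it can fail on samples of optimal discrepancy order. From dimension three on, every sample of polylogarithmic $ND_F$ forces at best a polylogarithmic worst-case rate. On the classical sequences, with a fixed minimum leaf size, the greedy tree is inconsistent for an elementary analytic function. The lower bounds hold for all stopping and pruning rules.

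These are worst-case statements, and the targets used are interactions without main effects. They make no claim about independent samples, resampled forests, or noise of constant size. They also do not conflict with the experiments of [1], which compare a small number of random subsamples. The exact exponent in Corollary 1 remains open. So does the existence, in dimension two, of samples with polylogarithmic $ND_F$ and a polynomial worst-case greedy rate.

## References

[1] C. Cervellera, M. Gaggero, and D. Macciò, "An analysis based on F-discrepancy for sampling in regression tree learning," in *Proc. International Joint Conference on Neural Networks*, Beijing, 2014.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*. New York: Chapman & Hall, 1984.

[3] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*. Philadelphia: SIAM, 1992.

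[4] C. Cervellera and M. Muselli, "Deterministic design for neural network learning: An approach based on discrepancy," *IEEE Trans. on Neural Networks*, vol. 15, no. 3, 2004.

[5] S. Mishra and T. K. Rusch, "Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences," *SIAM Journal on Numerical Analysis*, vol. 59, no. 3, 2021.

[6] H. Ishwaran, "The effect of splitting on random forests," *Machine Learning*, vol. 99, 2015.

[7] R. Blum, M. Hiabu, E. Mammen, and J. T. Meyer, "Pure interaction effects unseen by random forests," preprint, 2024.

[8] L. Gordon and R. Olshen, "Consistent nonparametric regression from recursive partitioning schemes," *Journal of Multivariate Analysis*, vol. 10, pp. 611–627, 1980.

[9] E. Scornet, G. Biau, and J.-P. Vert, "Consistency of random forests," *Annals of Statistics*, vol. 43, no. 4, 2015.

[10] J. M. Klusowski and P. M. Tian, "Large scale prediction with decision trees," arXiv:2104.13881.

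[11] C.-M. Chi, P. Vossler, Y. Fan, and J. Lv, "Asymptotic properties of high-dimensional random forests," *Annals of Statistics*, vol. 50, no. 6, 2022.

[12] G. Biau, L. Devroye, and G. Lugosi, "Consistency of random forests and other averaging classifiers," *Journal of Machine Learning Research*, vol. 9, 2008.

[13] Y. S. Tan, J. M. Klusowski, and K. Balasubramanian, "Statistical-computational trade-offs for recursive adaptive partitioning estimators," arXiv:2411.04394.

[14] M. D. Cattaneo, J. M. Klusowski, and P. M. Tian, "On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation," arXiv:2211.10805.

[15] C. Aistleitner, D. Bilyk, and A. Nikolov, "Tusnády's problem, the transference principle, and non-uniform QMC sampling," in *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer, 2018.

[16] A. B. Owen, "Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences," in *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 1995.
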